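\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title[Time consistent liquidation of indivisible shares]{Time Consistent Liquidation for the Mean-Standard Deviation Problem --- The Case of Indivisible Shares}
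\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For the mean-standard deviation selling problem on a finite absorbing Markov chain, Bayraktar, Zhang and Zhou obtained stationary equilibria by making the asset infinitely divisible. We ask whether these equilibria describe an investor who owns a large but finite number $N$ of shares. We prove that at least one of them is always a limit of exact subgame perfect equilibria of the $N$-share games, in pure history-dependent strategies. For all but finitely many values of the risk aversion it can be chosen to involve partial sales, provided the number of equilibrium stopping times is not one. The best equilibria need not be such limits. For every risk aversion there are chains on which the divisible asset yields an equilibrium surplus arbitrarily close to the whole price range, while for every $N$ the only equilibrium is to sell at once. Finally, every stationary equilibrium is recovered if each self tolerates a loss per share of order $1/N$ times the price range, uniformly over all chains. This order cannot be improved in general.
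\end{abstract}

\maketitle

\section{Introduction}

Let a Markov chain $X$ describe the price of an asset, and suppose that its owner ranks selling times $\tau$ by
\begin{equation}\label{msd}
\E_x[X_\tau]-c\,(\Var_x[X_\tau])^{1/2},
\end{equation}
where $x$ is the current price and $c>0$ is her risk aversion. The ranking changes with $x$, so she may later abandon a rule that she prefers today. Following Strotz \cite{Strotz}, one treats her successive selves as the players of a game and looks for a rule from which none of them wishes to deviate.

Bayraktar, Zhang and Zhou \cite{BZZ} showed that on a finite absorbing chain there may be no equilibrium among stationary stopping rules, whether pure or randomized. They then allowed the owner to sell a fraction $\eta(x)$ of her remaining holding at each visit to $x$, using the liquidation strategies of \cite{BZ}. In this class an equilibrium always exists, and so does a Pareto optimal equilibrium. Other discrete time results include those of Christensen and Lindensj\"o \cite{CL} on randomized equilibria for nonlinear functions of an expectation, and those of Huang and Zhou \cite{HZ} on optimal equilibria under non-exponential discounting.

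The motivation given in \cite{BZZ} for divisibility is an investor who owns many identical units. Such an investor cannot literally follow $\eta$. If the chain can return to a state with $0<\eta(x)<1$ while she still holds the asset, then $\eta$ asks for arbitrarily many sales, and at some point she is left with a single share. She then faces the original stopping problem, and her earlier selves can foresee this. We therefore ask: \emph{are equilibrium liquidation strategies limits of equilibria with $N$ indivisible shares as $N\to\infty$?} We call an equilibrium liquidation strategy \emph{attainable} if it is a limit of exact subgame perfect equilibria in pure, possibly history-dependent, strategies. To our knowledge this question has not been considered.

General results on discretized games do not answer it. Hellwig, Leininger, Reny and Robson \cite{HLRR} obtain equilibria of continuous games of perfect information as limits of equilibria of discrete games, but in our problem such a limit need not be stationary. Fudenberg and Levine \cite{FL86} approximate a given equilibrium, but only by $\varepsilon$-equilibria. That a smallest unit can change the set of exact equilibria drastically is known in bargaining \cite{DSW}. In time-inconsistent stopping, the closest results concern other perturbations. Nutz and Zhang \cite[Remark 5.2]{NZ} exhibit a dominating equilibrium which is not a limit of finite horizon equilibria. Bayraktar, Wang and Zhou \cite{BWZ} perturb the reward and the transition kernel, and use $\varepsilon$-equilibria to restore continuity of the optimal value.

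We work in the setting of \cite{BZZ} and prove three results. First, for every chain and every $c$, some equilibrium liquidation strategy is attainable (Theorem \ref{main}). This strengthens the existence theorem \cite[Theorem 2.1]{BZZ}. Moreover, outside a finite set of values of $c$, some attainable equilibrium involves partial sales whenever the number of equilibrium stopping times is different from one (Corollary \ref{frac}).

Second, attainability can exclude all Pareto optimal equilibria, and the loss can be almost the whole price range. For any $c,\delta>0$ we construct a chain in $[0,1]$ on which an equilibrium liquidation strategy has value above $1-\delta$ at a price below $\delta$, although with any finite number of shares the only equilibrium is to sell everything immediately (Theorem \ref{gap}).

Third, every equilibrium liquidation strategy can be rounded to an $N$-share strategy from which no self gains more than $(1+5c)R$ by deviating, where $R$ is the price range (Theorem \ref{round}). This bound is for the whole position, and it does not depend on $N$, the number of states or the time to absorption. By the second result it cannot be replaced by a bound tending to zero with $N$.

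The first result is the main one. It cannot be obtained by rounding $\eta$, because partial sales rest on an exact indifference which rounding destroys. Backward induction from a deadline does not give it either: in the absence of ties, homogeneity of the criterion makes each self sell all or nothing. Instead we start from the nonstationary equilibria for one share, and enlarge them to a compact convex set of attainable plans which is invariant under a smoothed best response. A stationary equilibrium is then found inside this set. We use punishment by a worse equilibrium as in Abreu \cite{Abreu}, one-step generation of equilibria as in Abreu, Pearce and Stacchetti \cite{APS}, and an index count of the kind used by Amann \cite{Amann} to find multiple fixed points.

Section \ref{exact} defines the $N$-share game and proves the two results on exact equilibria. Section \ref{approx} treats approximate equilibria. Section \ref{compare} shows by an example that two shares can also do better than every equilibrium liquidation strategy. The arithmetic for the examples is in Appendix \ref{app}.

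\section{Mean-Standard Deviation Problem with Indivisible Shares}\label{exact}

As in \cite{BZZ}, $X=(X_t)_{t\ge0}$ is a time-homogeneous Markov chain on a finite set $\X\subset\mathbb R$ which converges almost surely from every initial state. Thus each state is transient or absorbing. Let $D$ be the set of transient states and $\zeta$ the absorption time, so that $\E_x[\zeta]<\infty$. Put $R=\max\X-\min\X$. By a path we always mean a finite path of positive probability. We adopt the harmless convention that whatever remains at time $\zeta$ is sold then.

Fix $c>0$ and write $K(Z)=\E[Z]-c(\Var[Z])^{1/2}$. The functional $K$ is superadditive and positively homogeneous, $K(Z+a)=K(Z)+a$ for constants $a$, and
\begin{equation}\label{lip}
|K(Z)-K(Z')|\le(1+c)\|Z-Z'\|_{L^2}.
\end{equation}

\subsection{Equilibrium Liquidation Strategies}
It is convenient to record the amount kept rather than the amount sold.

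\begin{defn}
A \emph{plan} from $x$ is a nonnegative nonincreasing process $q=(q_t)_{t\ge0}$ under $\PP_x$, such that $q_t$ is a function of $(X_0,\dots,X_t)$ and $q_t=0$ for $t\ge\zeta$. Its \emph{gain} and its \emph{surplus} are
\[
G(q)=\sum_{t\ge0}q_t(X_{t+1}-X_t),\qquad J_x(q)=K(G(q)).
\]
\end{defn}

Here $q_t$ is the holding after the sale at time $t$. An initial holding $n\ge q_0$ produces the revenue $nx+G(q)$, so the surplus is the advantage of $q$ over immediate sale. Note that $|G(q)|\le q_0R$.

Let $\cQ_x$ be the set of plans from $x$ with $q_0\le1$, with the norm $\|q\|=\E_x[\sum_t|q_t|]$. This is a weighted $\ell^1$ norm over the paths in $D$, and the weights add up to $\E_x[\zeta]$. Hence $\cQ_x$ is a compact convex subset of a Banach space, and convergence in $\cQ_x$ is convergence along each path. By dominated convergence it implies convergence of the gains in $L^2$. So $J_x$ is continuous on $\cQ_x$. It is also concave and positively homogeneous.

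Let $\cQ=\prod_{y\in\X}\cQ_y$. For $p=(p^y)_{y\in\X}\in\cQ$ and $x\in D$, let $H_xp\in\cQ_x$ be the plan which keeps the whole unit at time $0$ and then follows $p^{X_1}$:
\[
(H_xp)_0=1,\qquad (H_xp)_{t+1}=p^{X_1}_t(X_1,\dots,X_{t+1}).
\]
The map $H_x$ is affine and continuous. We write
\[
s_x(p)=J_x(H_xp)
\]
for the surplus from waiting at $x$.

A \emph{liquidation strategy} is a map $\eta:\X\to[0,1]$ which equals $1$ off $D$. It generates the family $q^\eta\in\cQ$ given by $q^\eta_t=\prod_{i=0}^t(1-\eta(X_i))$. Induction on $t$ shows that $q^\eta$ is the only $p\in\cQ$ with
\begin{equation}\label{stat}
p^x=(1-\eta(x))H_xp,\qquad x\in D.
\end{equation}
In the notation of \cite{BZZ}, the revenue is $\theta^\eta(X)=X_0+G(q^\eta)$ and the value is $K_l(x,\eta)=x+J_x(q^\eta)$. By \cite[Proposition 2.3]{BZZ}, $\eta$ is an \emph{equilibrium liquidation strategy} if and only if, for all $x\in D$,
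\begin{equation}\label{char}
s_x(q^\eta)>0\ \Rightarrow\ \eta(x)=0,\qquad s_x(q^\eta)<0\ \Rightarrow\ \eta(x)=1.
\end{equation}
The reader may take \eqref{char} as the definition. The \emph{equilibrium stopping times} of \cite{BZZ} are the $\{0,1\}$-valued solutions of \eqref{char}. We call one \emph{strict} if $s_x(q^\eta)\ne0$ for all $x\in D$.

\subsection{Equilibria with Finitely Many Shares}
The game $\Gamma(x,N)$ starts at the price $x$ with $N$ shares and ends at absorption. A history is a sequence $h=(x_0,k_0,\dots,x_{t-1},k_{t-1},x_t)$, where $(x_0,\dots,x_t)$ is a path from $x$ and $N=k_{-1}\ge k_0\ge\dots\ge k_{t-1}\ge0$ are integers. A strategy $\sigma$ assigns to each history the number $\sigma(h)\in\{0,\dots,k_{t-1}\}$ of shares to be kept, with $\sigma(h)=0$ if $x_t\notin D$. Its \emph{outcome} is the plan from $x$ that it generates. If $x_t\in D$, let $q^{\sigma,h,k}$ be the plan from $x_t$ obtained by keeping $k$ shares at $h$ and following $\sigma$ afterwards. The mean-standard deviation value of the total revenue, conditional on $h$, is then $J_{x_t}(q^{\sigma,h,k})$ plus a quantity which depends only on $h$.

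\begin{defn}
Let $\varepsilon\ge0$. A strategy $\sigma$ is an \emph{$\varepsilon$-equilibrium} of $\Gamma(x,N)$ if
\[
J_{x_t}(q^{\sigma,h,k})\le J_{x_t}(q^{\sigma,h,\sigma(h)})+\varepsilon
\]
for every history $h$ with $x_t\in D$ and every $k\in\{0,\dots,k_{t-1}\}$. For $\varepsilon=0$ we call it an \emph{equilibrium}. The set of equilibrium outcomes is denoted by $\cO_x(N)$.
\end{defn}

\begin{defn}
Let $\cA_x$ be the set of $q\in\cQ_x$ for which there are $Q^N\in\cO_x(N)$, for all large $N$, with $Q^N/N\to q$. Let $\cA=\prod_x\cA_x$. An equilibrium liquidation strategy $\eta$ is \emph{attainable} if $q^\eta\in\cA$.
\end{defn}

If $\eta$ is attainable, then from every initial price the equilibrium revenue per share can be made to converge to $\theta^\eta(X)$ in $L^2$. The set $\cA_x$ is closed, because the distance to $\cO_x(N)/N$ is a $1$-Lipschitz function. Hence $\cA$ is compact.

We will repeatedly use the following description. For $x\in D$, an equilibrium of $\Gamma(x,N)$ consists of an equilibrium of $\Gamma(y,k)$ for each successor $y$ of $x$ and each $k\le N$, together with an initial choice of $k$ which is optimal against these continuations.

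Write $\cO_x=\cO_x(1)$ and $\cO=\prod_x\cO_x$. A one-share strategy is a function $a(\omega)\in\{0,1\}$ of the price path $\omega$, which says whether the share is kept if it is still unsold. The next lemma is the truncation argument of Fudenberg and Levine \cite{FL83}.

\begin{lemma}\label{one}
The set $\cO$ is nonempty. For $x\in D$,
\begin{equation}\label{rec}
\cO_x\setminus\{0\}=\{H_xp:\ p\in\cO,\ s_x(p)\ge0\},\qquad
0\in\cO_x\iff s_x(p)\le0\text{ for some }p\in\cO.
\end{equation}
\end{lemma}

\begin{proof}
Force a sale at all times $t\ge T$ and choose the earlier decisions by backward induction. This gives a one-share strategy $a^T$. Along a subsequence, $a^T(\omega)$ is eventually equal to some $a(\omega)$ for every $\omega$. The plan which keeps the share at $\omega$ and then follows $a^T$ converges to the corresponding plan for $a$. By continuity of the surplus, $a(\omega)$ is optimal at $\omega$. So $a$ is an equilibrium. Formula \eqref{rec} is the description above with $N=1$.
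\end{proof}

If $\eta$ is an equilibrium stopping time, then $q^\eta\in\cO$ by \eqref{char}.

\subsection{Existence of an Attainable Equilibrium}
We begin by showing that different shares may follow different one-share equilibria.

\begin{lemma}\label{mix}
A sum of $N$ elements of $\cO_x$ belongs to $\cO_x(N)$. Consequently $\conv\cO_x\subset\cA_x$.
\end{lemma}

\begin{proof}
Let $a^1,\dots,a^N$ be equilibria of $\Gamma(x,1)$. Let $w^i(\omega)$ be the surplus from keeping one share at $\omega$ and then following $a^i$. The surplus from following $a^i$ at $\omega$ is thus $w^i(\omega)^+$.

Let $B^i$ be the strategy in $\Gamma(x,N)$ which keeps all remaining shares if $a^i(\omega)=1$ and none otherwise. Keeping $k$ shares and then following $B^i$ yields $kw^i(\omega)$. Hence $B^i$ is an equilibrium.

Define $\sigma$ as follows. As long as there has been no deviation, share $i$ is sold according to $a^i$. If the first deviation occurs at the price path $\omega$, then $B^j$ is used at all later times, where $j$ minimizes $w^j(\omega)$. Only histories without a past deviation need to be checked. At such a history let $I$ be the set of unsold shares. By superadditivity, following $\sigma$ yields at least
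\[
\sum_{i\in I}w^i(\omega)^+\ge |I|\,w^j(\omega)^+.
\]
Deviating to $k\le|I|$ yields $kw^j(\omega)$, which is no larger. So $\sigma$ is an equilibrium. The second assertion follows by approximating the weights of a convex combination by multiples of $1/N$.
\end{proof}

Next we add one period at the beginning. A partial sale can be enforced at the states where some attainable continuation makes waiting unprofitable. Let
\[
F=\{x\in D:\ s_x(p)\le0\text{ for some }p\in\cA\}.
\]

\begin{lemma}\label{step}
Let $x\in D$.
\begin{enumerate}
\item[(i)] If $p\in\cA$ and $s_x(p)>0$, then $H_xp\in\cA_x$.
\item[(ii)] If in addition $x\in F$, then $rH_xp\in\cA_x$ for all $r\in(0,1]$.
\item[(iii)] If $x\in F$, then $0\in\cA_x$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemmas \ref{one} and \ref{mix}, every $\Gamma(y,k)$ has an equilibrium. Given $p\in\cA$, choose one for each $y$ and $k$ so that its outcome divided by $k$ tends to $p^y$ as $k\to\infty$. Let $Q^k$ be the plan from $x$ which keeps $k$ shares and then follows these equilibria, and let $W_p(k)=J_x(Q^k)$. Then $Q^k/k\to H_xp$ and $W_p(k)/k\to s_x(p)$. Therefore
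\begin{equation}\label{unif}
\max_{0\le k\le N}|W_p(k)-ks_x(p)|=o(N).
\end{equation}

(i) Let the initial self keep a number $k_N$ which maximizes $W_p$ on $\{0,\dots,N\}$. This defines an equilibrium of $\Gamma(x,N)$. Since $W_p(k_N)\ge W_p(N)$ and $s_x(p)>0$, \eqref{unif} gives $k_N/N\to1$. Hence $Q^{k_N}/N\to H_xp$.

(ii) Take $p'\in\cA$ with $s_x(p')\le0$. If the initial self keeps $\lceil rN\rceil$ shares, continue with the equilibria chosen for $p$. After any other choice, continue with those chosen for $p'$. By \eqref{unif} the first choice yields $rs_x(p)N+o(N)$, and all the others yield at most $o(N)$. So for large $N$ we have $Q^{\lceil rN\rceil}\in\cO_x(N)$, and $Q^{\lceil rN\rceil}/N\to rH_xp$.

(iii) Take any $p\in\cO\subset\cA$. If $s_x(p)\le0$, then $0\in\cO_x\subset\cA_x$ by \eqref{rec}. Otherwise let $r\downarrow0$ in (ii).
\end{proof}

The lemma says nothing about $rH_xp$ when $s_x(p)=0$, which is exactly the situation of a partial sale in \eqref{char}. To approach that situation from the side of positive surplus, define continuous maps $\Phi_j:\cQ\to\cQ$ by
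\[
\Phi_j(p)^x=\varphi_j(s_x(p))\,H_xp\quad(x\in D),\qquad \varphi_j(s)=\min\{1,js^+\}.
\]
We do not know whether $\cA$ is convex, so we construct a convex part of it.

\begin{lemma}\label{convex}
There is a compact convex set $\cC$ such that $\cO\subset\cC\subset\cA$ and $\Phi_j(\cC)\subset\cC$ for all large $j$.
\end{lemma}

\begin{proof}
Define $\cC^n=\prod_x\cC^n_x$ by $\cC^0_x=\conv\cO_x$ and
\[
\cC^{n+1}_x=
\begin{cases}
\{0\},&x\notin D,\\
H_x\cC^n,&x\in D\setminus F,\\
\cC^0_x\cup\{0\}\cup\{rH_xp:\ p\in\cC^n,\ s_x(p)>0,\ 0<r\le1\},&x\in F.
\end{cases}
\]
For $x\in D\setminus F$ we have $s_x>0$ on $\cA$. Hence Lemmas \ref{mix} and \ref{step} give $\cC^n\subset\cA$ by induction. For the same $x$, \eqref{rec} gives $\cO_x=H_x\cO$. Since $\cC^0=\conv\cO$ and $H_x$ is affine, $\cC^1_x=\cC^0_x$. Thus $\cC^0\subset\cC^1$, and by induction $\cC^n\subset\cC^{n+1}$.

We now show by induction that $\cC^n$ is convex. Suppose this holds for $n$. Only the factors $\cC^{n+1}_x$ with $x\in F$ require an argument. The set
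\[
B=\{rH_xp:\ p\in\cC^n,\ 0\le r\le1\}
\]
is convex. It contains $\cO_x$ by \eqref{rec}, and therefore contains $\cC^0_x$. Moreover,
\[
\cC^{n+1}_x=\cC^0_x\cup\{0\}\cup\{q\in B:\ J_x(q)>0\}.
\]
Since $J_x\ge0$ on $\cO_x$ and $J_x$ is concave, $J_x\ge0$ on $\cC^{n+1}_x$. Let $q\ne q'$ be in $\cC^{n+1}_x$.

\textbf{Case 1:} $J_x(q)>0$ or $J_x(q')>0$. Every interior point of the segment from $q$ to $q'$ lies in $B$ and has positive surplus, by concavity. So it lies in $\cC^{n+1}_x$.

\textbf{Case 2:} $J_x(q)=J_x(q')=0$. Both plans lie in $\cC^0_x\cup\{0\}$, so at least one lies in $\conv\cO_x$. By concavity some element of $\cO_x$ has zero surplus. By \eqref{rec} this implies $0\in\cO_x$. Hence $q$ and $q'$ both lie in the convex set $\cC^0_x$.

Let $\cC$ be the closure of $\bigcup_n\cC^n$. It is compact and convex, and $\cO\subset\cC\subset\cA$. For $x\in D\setminus F$ the function $s_x$ has a positive minimum on the compact set $\cA$, so $\varphi_j\circ s_x=1$ on $\cA$ for all large $j$. For such $j$ the definitions give $\Phi_j(\cC^n)\subset\cC^{n+1}$ for every $n$. By continuity, $\Phi_j(\cC)\subset\cC$.
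\end{proof}

We will use the fixed point index, in the following form \cite[Section 11]{Amann}. Let $\cC$ be a nonempty compact convex subset of a Banach space. To each relatively open $U\subset\cC$ and each continuous $\Phi:\overline U\to\cC$ without fixed points on the relative boundary $\partial U$, one can assign an integer $\ind(\Phi,U)$ with these properties.
\begin{enumerate}
\item[(a)] A constant map with value in $U$ has index $1$.
\item[(b)] The index is invariant under homotopies with values in $\cC$ that have no fixed point on $\partial U$.
\item[(c)] If disjoint relatively open sets $U_1,\dots,U_m\subset U$ contain all the fixed points of $\Phi$, then $\ind(\Phi,U)=\sum_i\ind(\Phi,U_i)$. In particular, the index is $0$ if there is no fixed point.
\end{enumerate}

\begin{thm}\label{main}
For every finite absorbing chain and every $c>0$, there is an attainable equilibrium liquidation strategy. If the number of strict equilibrium stopping times is different from one, then there is an attainable equilibrium liquidation strategy which is not a strict equilibrium stopping time.
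\end{thm}

\begin{proof}
Let $\eta_1,\dots,\eta_m$ be the strict equilibrium stopping times, and let $p_i=q^{\eta_i}\in\cO\subset\cC$. These are attainable. So it suffices to prove the second assertion, and we assume $m\ne1$.

Choose disjoint relatively open neighborhoods $U_i$ of $p_i$ in $\cC$, so small that on $\overline{U_i}$ each $s_x$ has constant sign and is bounded away from zero. For all large $j$ we then have $\Phi_j(\cC)\subset\cC$ and
\[
\Phi_j(p)^x=(1-\eta_i(x))H_xp,\qquad p\in\overline{U_i},\ x\in D.
\]
Consider the homotopy $\lambda\Phi_j+(1-\lambda)p_i$, $0\le\lambda\le1$, which has values in $\cC$. If $p\in\overline{U_i}$ is a fixed point, then by \eqref{stat}
\[
p^x-p_i^x=\lambda(1-\eta_i(x))(H_xp-H_xp_i),\qquad x\in D.
\]
The right side vanishes at time $0$. It vanishes at time $t+1$ if $p$ and $p_i$ agree at time $t$. So $p=p_i$, and (a) and (b) give $\ind(\Phi_j,U_i)=1$.

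The relative boundary of $\cC$ is empty, so a linear homotopy to a constant also gives $\ind(\Phi_j,\cC)=1$. Since $m\ne1$, property (c) shows that $\Phi_j$ has a fixed point in $\cC\setminus\bigcup_iU_i$. By \eqref{stat} this fixed point is $q^{\xi_j}$ for a liquidation strategy $\xi_j$ satisfying
\begin{equation}\label{smooth}
1-\xi_j(x)=\varphi_j(s_x(q^{\xi_j})),\qquad x\in D.
\end{equation}

Along a subsequence $\xi_j\to\eta$, and then $q^{\xi_j}\to q^\eta$. The set $\cC\setminus\bigcup_iU_i$ is closed, so $q^\eta\in\cA$ and $\eta$ is none of $\eta_1,\dots,\eta_m$. If $s_x(q^\eta)>0$, the right side of \eqref{smooth} is eventually $1$, so $\eta(x)=0$. If $s_x(q^\eta)<0$, it is eventually $0$, so $\eta(x)=1$. Thus $\eta$ satisfies \eqref{char}.
\end{proof}

\begin{cor}\label{frac}
Fix the chain. If the equilibrium liquidation strategy is unique, it is attainable. For all but finitely many $c>0$ the following holds: if the number of equilibrium stopping times is different from one, then some attainable equilibrium liquidation strategy has $0<\eta(x)<1$ at a transient state $x$.
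\end{cor}

\begin{proof}
The first assertion is immediate. For the second, let $\eta$ be $\{0,1\}$-valued and let $x\in D$. The gain of $H_xq^\eta$ is $X_\rho-x$, where $\rho=\inf\{t\ge1:\eta(X_t)=1\}$. With positive probability the chain never returns to $x$, so the mean and the variance of this gain are not both zero. Hence $s_x(q^\eta)=0$ for at most one $c$. There are finitely many pairs $(\eta,x)$. So outside a finite set of values of $c$ every equilibrium stopping time is strict, and Theorem \ref{main} applies.
\end{proof}

\begin{Example}
According to the computations in \cite{BZZ}, the chain of \cite[Example 2.3]{BZZ} has a unique equilibrium liquidation strategy, which makes partial sales at both transient states. It is therefore attainable. The first chain in the proof of \cite[Proposition 2.5]{BZZ} has two strict equilibrium stopping times and exactly one further equilibrium. By Theorem \ref{main}, all three are attainable.
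\end{Example}

\begin{remark}
Theorem \ref{main} would be false if the $N$-share strategies had to be functions of the current price and holding alone. In \cite[Example 2.3]{BZZ} the two transient states communicate, so such an equilibrium, restricted to histories with one share left, would be an equilibrium stopping time. By \cite[Proposition 2.1]{BZZ} that chain has none.
\end{remark}

\begin{remark}
The proof of Theorem \ref{main} uses only that each $J_x$ is concave, positively homogeneous and continuous on $\cQ_x$. With \eqref{char} as the definition of equilibrium, the theorem therefore also holds for the mean-semideviation and expected shortfall criteria.
\end{remark}

\subsection{Attainability of Optimal Equilibria}
An equilibrium liquidation strategy is \emph{Pareto optimal} if no other has a value at least as large at every state and larger at some state. Such equilibria always exist \cite[Proposition 2.6]{BZZ}. We now show that none of them need be attainable. The \emph{one-step surplus} at $x\in D$ is $K(X_1-x)$, computed under $\PP_x$.

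\begin{lemma}\label{unravel}
Suppose that each transient state has exactly one transient successor, and that some $a\in D$ can be reached from every transient state. Let $\varepsilon_0>0$. Suppose that every one-step surplus is at most $-\varepsilon_0$, and that $K(X_\zeta-a)\le-\varepsilon_0$ under $\PP_a$. Then for all $x$, $N$ and $0\le\varepsilon<\varepsilon_0$, the only $\varepsilon$-equilibrium of $\Gamma(x,N)$ is to sell everything at every history.
\end{lemma}

\begin{proof}
This strategy is an equilibrium because the one-step surpluses are negative. Suppose that $\sigma$ is a different $\varepsilon$-equilibrium. Let $k$ be the least positive value taken by $\sigma$, and choose a history $h$ with $\sigma(h)=k$. Follow $\sigma$ from $h$ along the unique continuation of the price path which stays in $D$. By minimality, the number of shares kept is always $k$ or $0$.

If it is eventually $0$, the last self who keeps $k$ shares receives $k$ times a one-step surplus. If it is always $k$, some self at $a$ holds $k$ shares until absorption. In both cases some self has surplus at most $-k\varepsilon_0<-\varepsilon$. She could obtain $0$ by selling everything, which is a contradiction.
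\end{proof}

A divisible holding has no least positive size, and this allows other equilibria.

\begin{Example}\label{four}
Let $c=\sqrt7/2$ and let $X$ have the transition matrix
\[
\begin{array}{ccccc}
&\mathbf0&\mathbf1&\mathbf{10}&\mathbf{70}\\
\mathbf0&0&\frac12&0&\frac12\\[2pt]
\mathbf1&\frac12&0&\frac12&0\\[2pt]
\mathbf{10}&0&0&1&0\\
\mathbf{70}&0&0&0&1
\end{array}
\]
Take $\eta(0)=3/4$ and $\eta(1)=0$. By Appendix \ref{app1}, $s_0(q^\eta)=0$ and $s_1(q^\eta)=9-5\sqrt2>0$. So $\eta$ is an equilibrium liquidation strategy, with $K_l(1,\eta)\approx2.93$. On the other hand, Lemma \ref{unravel} applies with $a=1$ and $\varepsilon_0=5/2$. Starting from $1$ with any number of shares, the equilibrium value per share is exactly $1$.

Immediate sale is the only equilibrium stopping time here, and it is strict. So the hypothesis in the second part of Theorem \ref{main} cannot be dropped.
\end{Example}

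This effect occurs for every $c$, and it can be amplified to almost the whole price range.

\begin{thm}\label{gap}
For every $c>0$ there is $\varepsilon_0>0$ with the following property. For every $\delta\in(0,1)$ there is a finite absorbing chain with $\X\subset[0,1]$ such that:
\begin{enumerate}
\item[(i)] some equilibrium liquidation strategy $\eta$ has $K_l(x,\eta)>1-\delta$ at a state $x<\delta$;
\item[(ii)] for every initial state, every $N$ and every $\varepsilon\in[0,\varepsilon_0)$, the only $\varepsilon$-equilibrium with $N$ shares is to sell everything at every history.
\end{enumerate}
In particular, no Pareto optimal equilibrium liquidation strategy of this chain is attainable.
\end{thm}

\begin{proof}
Put $\gamma=c^2/(1+c^2)$ and $f(\mu)=\mu-c\sqrt{\mu(1-\mu)}$. Then $f<0$ on $(0,\gamma)$, $f>0$ on $(\gamma,1]$, and $f(1)=1$. If $0\le Z\le u$ and $\E[Z]=\mu u$, then $\Var[Z]\le u^2\mu(1-\mu)$, so
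\begin{equation}\label{bern}
K(Z)\ge uf(\mu),\quad\text{with equality if }Z\in\{0,u\}.
\end{equation}

\textbf{Step 1: the chain.} Choose $\alpha\in(1-\gamma,1)$. Then choose $\lambda\in(0,1-\gamma)$ and $\pi_1\in(0,\gamma)$ with
\[
\alpha<1-\alpha\lambda,\qquad 1-\alpha+\alpha\pi_1>\gamma.
\]
The parameters $u\in(0,1)$, $\pi\in[\pi_1,\gamma]$, $\beta\in(0,\gamma)$ and $M\ge1$ will be fixed below. The absorbing states are $0,u,1$. The transient states are $a,b,y_1,\dots,y_M$, and we write $y_0=a$. The transitions are as follows.
\[
\begin{array}{c|l|l}
\text{from}&\text{to}&\text{with probabilities}\\ \hline
a&u,\ b&1-\alpha,\ \ \alpha\\
b&1,\ a,\ 0&\pi,\ \ \lambda,\ \ 1-\pi-\lambda\\
y_i\ (i\ge1)&1,\ y_{i-1}&\beta,\ \ 1-\beta
\end{array}
\]
Until Step 4 we treat the transient states as distinct labels which all carry the price $0$. Let $\eta(b)=1-u$, and let $\eta=0$ at the other transient states. Denote by $Z_x$ the gain of $H_xq^\eta$, and write $s_x=K(Z_x)$. Each $Z_x$ takes values in $[0,1]$.

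\textbf{Step 2: the states $a$ and $b$.} After a visit to $b$ the holding is at most $u$, so $0\le Z_a\le u$. Also $Z_a=u$ on the paths $a\to u$ and $a\to b\to1$, which have total probability $1-\alpha+\alpha\pi>\gamma$. By \eqref{bern}, $s_a>0$.

The gain $Z_b$ equals $1$ with probability $\pi$ and otherwise lies in $[0,u]$. By \eqref{lip},
\[
|s_b-f(\pi)|\le(1+c)u.
\]
The gain from holding one unit from $a$ until absorption equals $1$ with probability $\mu(\pi)=\alpha\pi/(1-\alpha\lambda)$ and otherwise lies in $[0,u]$. So its surplus $w$ satisfies
\[
|w-f(\mu(\pi))|\le(1+c)u.
\]
As $\pi$ ranges over $[\pi_1,\gamma]$, $\mu(\pi)$ stays in a compact subset of $(0,\gamma)$. We can therefore fix $u$ so small that $w<0$ for all these $\pi$, and $s_b<0$ for $\pi=\pi_1$.

For $\pi=\gamma$ we have $\E[Z_b]=\gamma+\lambda\E[Z_a]>\gamma$, so $s_b>0$ by \eqref{bern}. All the surpluses above are continuous in $\pi$, because the gains are bounded and the law of $\zeta$ does not depend on $\pi$. Hence we can fix $\pi_2\in(\pi_1,\gamma)$ such that $s_b>0$ for $\pi=\pi_2$. From now on $\pi\in[\pi_1,\pi_2]$.

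\textbf{Step 3: the states $y_i$.} Fix $\beta\in(0,\gamma)$ with $\beta+(1-\beta)(1-\alpha)u>\gamma$. We have
\[
\E[Z_{y_i}]=\beta+(1-\beta)\E[Z_{y_{i-1}}],\qquad \E[Z_{y_0}]\ge(1-\alpha)u.
\]
It follows that $\E[Z_{y_i}]>\gamma$ and $\E[Z_{y_i}]\ge1-(1-\beta)^i$ for all $i\ge1$. By \eqref{bern}, $s_{y_i}>0$, and we can fix $M$ such that $s_{y_M}>1-\delta$ for all $\pi\in[\pi_1,\pi_2]$.

The one-step surpluses at $a$, $b$ and $y_i$ are $uf(1-\alpha)$, $f(\pi)$ and $f(\beta)$. All are negative. Choose $\varepsilon_0>0$ such that these three numbers and $w$ are at most $-2\varepsilon_0$ for all $\pi\in[\pi_1,\pi_2]$. This choice does not involve $M$ or $\delta$.

\textbf{Step 4: distinct prices.} Give the transient states distinct prices in $(0,\iota)$, where $\iota<\min\{u,\delta\}$. For a unit holding, the revenue and the initial price both increase by an amount in $[0,\iota]$. So each gain changes by at most $\iota$, and each surplus by at most $(1+c)\iota$. For small $\iota$ the following therefore hold for all $\pi\in[\pi_1,\pi_2]$: the numbers $s_a,s_{y_1},\dots,s_{y_M}$ are positive, $s_{y_M}>1-\delta$, and the hypotheses of Lemma \ref{unravel} are satisfied with $\varepsilon_0$. Moreover, $s_b$ is still negative at $\pi_1$ and positive at $\pi_2$.

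Finally choose $\pi$ such that $s_b=0$. Then $\eta$ satisfies \eqref{char}, and $K_l(y_M,\eta)=y_M+s_{y_M}>1-\delta$. This proves (i), and Lemma \ref{unravel} gives (ii). By (ii) the only attainable equilibrium is immediate sale, whose value at $x$ is $x$. The value of $\eta$ is at least $x$ everywhere and is larger at $y_M$. So immediate sale is not Pareto optimal.
\end{proof}

\section{Approximate Equilibria}\label{approx}

Theorem \ref{gap} shows that a small tolerance does not restore the lost equilibria. We now show that a tolerance proportional to the price range of a single share restores all of them.

\begin{thm}\label{round}
Let $\eta$ be an equilibrium liquidation strategy of a finite absorbing chain. For all $x$ and $N$, the plan $(\lfloor Nq^\eta_t\rfloor)_{t\ge0}$ is the outcome of a $(1+5c)R$-equilibrium of $\Gamma(x,N)$. Its revenue differs from $N\theta^\eta(X)$ by at most $(1+\sqrt2)R$ in $L^2$.
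\end{thm}

Rounding causes an error of up to one share in each period, so a direct estimate would grow with the absorption time. The errors do not accumulate, because in equilibrium the price at each sale agrees with a bounded submartingale.

Let $V(x)=K_l(x,\eta)$ and $v(x)=V(x)-x$. By \eqref{char}, $v(x)=s_x(q^\eta)^+$ for $x\in D$, and $v(x)=0$ whenever $\eta(x)>0$. Also $x\le V(x)\le\E_x[\theta^\eta(X)]\le\max\X$. Let $\tau=\inf\{t\ge0:\eta(X_t)=1\}$, so that $\tau\le\zeta$. For an adapted process $e$ which vanishes from time $\zeta$ on, define $G(e)$ as for plans, and put
\[
I(e)=\sum_{t\ge0}e_t\big(V(X_{t+1})-V(X_t)\big).
\]

\begin{lemma}\label{sub}
The process $V(X_{t\wedge\tau})$ is a submartingale. If $e$ is adapted, $0\le e\le1$, and $e_t=0$ for $t\ge\tau$, then under each $\PP_x$
\[
0\le\E_x[I(e)]\le R,\qquad \|I(e)\|_{L^2}\le(1+\sqrt2)R.
\]
\end{lemma}

\begin{proof}
Suppose $\eta(x)<1$, and let $Y$ be the revenue of $H_xq^\eta$. Then $s_x(q^\eta)\ge0$, so $V(x)=K(Y)$. Given $X_1=y$, the law of $Y$ is that of $\theta^\eta(X)$ under $\PP_y$. Since
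\[
\Var_x[Y]\ge\E_x\big[\Var[Y\mid X_1]\big]\ge\Big(\E_x\big[(\Var[Y\mid X_1])^{1/2}\big]\Big)^2,
\]
we get $V(x)\le\E_x[V(X_1)]$. This proves the first assertion.

Thus $U_t=V(X_{t\wedge\tau})-\min\X$ is a submartingale with values in $[0,R]$. Let $U=U_0+M+A$ be its Doob decomposition, and write $\Delta U_t=U_{t+1}-U_t$. Since $\E_x[U_t\Delta U_t]\ge0$,
\[
\sum_t\E_x[(\Delta M_t)^2]\le\sum_t\E_x[(\Delta U_t)^2]\le\sum_t\E_x[U_{t+1}^2-U_t^2]\le R^2.
\]
Given $X_0,\dots,X_t$, the increment $\Delta A_t$ is known and the conditional mean of $A_\infty-A_t$ is at most $R$. Hence $\E_x[A_\infty]\le R$ and
\[
\E_x[A_\infty^2]\le2\,\E_x\Big[\sum_t\Delta A_t\,(A_\infty-A_t)\Big]\le2R^2.
\]
Now $I(e)=\sum_te_t\Delta M_t+\sum_te_t\Delta A_t$. The first sum has mean zero and $L^2$ norm at most $R$. The second lies between $0$ and $A_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{round}]
We attach to each history a real number $z$ whose integer part is the current holding. Initially $z=N$. At the price $y$ the strategy keeps $\lfloor(1-\eta(y))z\rfloor$ shares. If this number is kept, $z$ is replaced by $(1-\eta(y))z$. If a different number $k$ is kept, $z$ is replaced by $k$. The outcome of this strategy is $\lfloor Nq^\eta\rfloor$.

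Fix a history with price $y\in D$, attached number $z$ and holding $n=\lfloor z\rfloor$. Each choice at this history leads to a plan $Q=\lfloor q\rfloor$. Here $q=zq^\eta$ for the prescribed choice, and $q=kH_yq^\eta$ for a deviation to $k$. Let $e=q-Q$. If $t\ge1$ and $v(X_t)>0$, then $\eta(X_t)=0$ and so $e_t=e_{t-1}$. Summation by parts therefore gives $\sum_te_t(v(X_{t+1})-v(X_t))=-e_0v(y)$. Hence
\begin{equation}\label{parts}
G(q)-G(Q)=G(e)=I(e)+e_0v(y).
\end{equation}

For the prescribed choice, $J_y(q)=zv(y)$. If $v(y)>0$, then $q_0=z$ and $e_0=z-n$. So $(z-e_0)v(y)=nv(y)$ in all cases. By \eqref{parts}, superadditivity and Lemma \ref{sub},
\[
J_y(Q)\ge nv(y)+K(-I(e))\ge nv(y)-R-(1+\sqrt2)cR.
\]

For a deviation to $k\le n$, we have $e_0=0$ and $J_y(q)=ks_y(q^\eta)\le nv(y)$. Conditionally on $X_1$, Lemma \ref{sub} applies to $(e_{t+1})_{t\ge0}$. So its two bounds again hold for $I(e)$. By \eqref{parts} and superadditivity,
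\[
J_y(Q)\le J_y(q)-K(I(e))\le nv(y)+(1+\sqrt2)cR.
\]

A deviation therefore gains at most $R+2(1+\sqrt2)cR\le(1+5c)R$. At the initial history $z=N$ is an integer, so $e_0v(x)=0$. The bound on the revenue now follows from \eqref{parts} and Lemma \ref{sub}.
\end{proof}

\begin{remark}
Per share of the initial position, the tolerance in Theorem \ref{round} is $(1+5c)R/N$. On the chain of Theorem \ref{gap}, a tolerance per share of order $o(1/N)$ allows only immediate sale once $N$ is large. So the order $1/N$ is optimal for every $c$. We do not claim that the constant $1+5c$ is optimal.
\end{remark}

\section{Comparison with Equilibrium Liquidation Values}\label{compare}

Theorem \ref{main} says that some sequence of $N$-share equilibria converges to an equilibrium liquidation strategy. Other sequences need not do so, and their values can be higher.

\begin{Example}\label{two}
Take the chain of \cite[Example 4.2]{BZZ}, with $c=0.1$ and the transition matrix
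\[
\begin{array}{ccccc}
&\mathbf0&\mathbf{11}&\mathbf{17}&\mathbf{18}\\
\mathbf0&1&0&0&0\\
\mathbf{11}&0.1&0.7&0&0.2\\
\mathbf{17}&0&0.1&0.1&0.8\\
\mathbf{18}&0&0&0&1
\end{array}
\]
At the state $17$, the best value among equilibrium liquidation strategies is computed in \cite{BZZ} to be about $17.0212$.

Start at $17$ with an even number $N$ of shares. Keep all of them while the price is $17$, and keep $N/2$ while it is $11$. After a deviation, sell everything at every later history. By Appendix \ref{app2}, this plan has positive surplus at both transient states, and both one-step surpluses are negative. So the strategy is an equilibrium. Its value per share at $17$ is
\[
17+\frac5{18}-\frac{\sqrt5}{9}\approx17.0293.
\]
\end{Example}

We have not found a criterion which decides whether a given equilibrium liquidation strategy is attainable, and the proof of Theorem \ref{main} gives no rate of convergence.

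\appendix
\section{Computation details}\label{app}

\subsection{Example \ref{four}}\label{app1}
Let $m_x$ and $w_x$ be the first two moments of the revenue of $H_xq^\eta$. Conditioning on $X_1$ gives
\[
m_1=5+\frac{m_0}{8},\qquad m_0=35+\frac{m_1}{2},\qquad w_1=50+\frac{w_0}{32},\qquad w_0=2450+\frac{w_1}{2}.
\]
Hence $m_1=10$, $m_0=40$, $w_1=900/7$ and $w_0=17600/7$. The variances are $200/7$ from $1$ and $6400/7$ from $0$. With $c=\sqrt7/2$ we get
\[
s_1(q^\eta)=10-5\sqrt2-1,\qquad s_0(q^\eta)=40-40=0.
\]
The one-step surpluses are $(71-69c)/2<-10$ at $0$ and $4-5c<-2.6$ at $1$. From $1$ the chain is absorbed at $10$ with probability $2/3$ and at $70$ with probability $1/3$. So $K(X_\zeta-1)=29-10\sqrt{14}<-8$.

\subsection{Example \ref{two}}\label{app2}
The one-step surpluses are $0.3-0.1\sqrt{21.81}<0$ at $11$ and $0.2-0.1\sqrt{4.36}<0$ at $17$. A share held from $11$ until absorption gains $-11$ or $7$ with probabilities $1/3$ and $2/3$. Its surplus is $1-0.1\sqrt{72}>0$. From $17$, the gain per share under the plan is $1$, $-23/2$ or $-5/2$ with probabilities $24/27$, $1/27$ and $2/27$. Its mean is $5/18$ and its variance is $500/81$.

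\end{document}
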